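# A short initialization analysis for alternating minimization in unlabeled sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unlabeled sensing, linear measurements of a signal are observed in an unknown order. Abbasi, Aeron and Tasissa gave three tail bounds on the error with which alternating minimization is initialized: two for $r$-local permutations and one for $k$-sparse permutations. We derive all three from one elementary lemma on moment generating functions. Working with the whole error matrix, rather than column by column, reduces each proof to a paragraph. It also removes the restrictions on the number of columns and improves one tail exponent. No concentration inequality or random matrix theorem is assumed.

## 1 Introduction

The exact unlabeled sensing problem is to recover $X^*\in\mathbb R^{d\times m}$ from a known matrix $B\in\mathbb R^{n\times d}$ and the observations

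$$Y=P^*BX^*,$$

where $P^*$ is an unknown permutation matrix. Two models for $P^*$ are common. It is *$k$-sparse* if it moves exactly $k$ indices. It is *$r$-local* if it is block diagonal, with $s$ blocks of known sizes $r_1,\dots,r_s$.

Abbasi, Aeron and Tasissa [1] minimize $\|Y-PBX\|_F^2$ alternately over $P$ and $X$. Their main results concern the starting point. In the $r$-local model, adding up the rows of $B$ and $Y$ within each block gives $\widetilde B\in\mathbb R^{s\times d}$ and $\widetilde Y=\widetilde BX^*$. In the $k$-sparse model, the permutation is ignored. The two initializations are

$$\widehat X_r=\widetilde B^\dagger\widetilde Y,\qquad \widehat X_k=B^\dagger Y.$$

### 1.1 Contributions and outline

We prove the three theorems of [1] by a common method. In each case, a single Frobenius norm controls the error, and the moment generating function of its square is bounded by that of a $\chi^2$ variable.

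1. For an $r$-local permutation and Gaussian $B$, Theorem 3.1 gives [1, Theorem 4.1] without its restriction on $m$. Jensen's inequality replaces the Johnson–Lindenstrauss lemma and the union bound over columns.

2. For an $r$-local permutation and a sub-Gaussian signal, Theorem 3.2 gives [1, Theorem 4.2] with an exponent larger by a factor of order $\sqrt{d-s}$. The Cauchy–Schwarz inequality replaces the truncated error variable, the conversions between Orlicz norms, and Hoeffding's inequality. We also make explicit a necessary rank condition.

3. For a $k$-sparse permutation, Theorem 3.5 gives [1, Theorem 4.5] with its stated constants and without its lower limit on $\epsilon$. Computing two norms of one matrix replaces the differences of $\chi^2$ variables, the partition into independent classes, and the union bound over columns.

**Outline:** Section 2 credits earlier work and proves the common lemma. Section 3 proves the three theorems, and Section 4 concludes. The appendix contains a net argument that is needed only for the constants in Theorem 3.5.

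### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $\sigma_{\min}(B)=\min_{\|x\|=1}\|Bx\|$. The vector $\operatorname{vec}(M)$ stacks the columns of $M$. Recall that

$$\operatorname{vec}(LMR)=(R^\top\otimes L)\operatorname{vec}(M),$$

and that both matrix norms are multiplicative under $\otimes$.

A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. As in [1], a random vector $z$ is *$K$-sub-Gaussian*, for $K>0$, if $\mathbb E e^{\langle\alpha,z\rangle}\le e^{K^2\|\alpha\|^2/2}$ for every $\alpha$. Its coordinates may be dependent. The permutation $P^*$ is always fixed.

## 2 Related Work

### 2.1 Theory and algorithms

The $k$-sparse model is studied in [2]. The $r$-local model and the initialization $\widehat X_r$ come from [3, 4]. We know of no proofs of the three error bounds other than those in [1].

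The partition of the shuffled indices into three independent classes, used in [1, Lemma B.1], appears earlier in [5]. The work in [6] instead writes $\|X-PXO\|_F^2$, for Gaussian $X$ and orthogonal $O$, as a quadratic form by means of a Kronecker product. Both [6] and [7] evaluate Laplace transforms of such forms through the cycle decomposition of $P$. We use the same representation, but an upper tail bound needs no information about cycles.

Our probabilistic tools are all classical. The auxiliary Gaussian vector in Lemma 2.2(a) is the device used by Hsu, Kakade and Zhang [8]. Parts (b) and (c) are Chernoff computations of the kind found in [9]. Dasgupta and Gupta [10] treat the random projection of one vector through Gaussian moment generating functions, and the comparison of spherical with Gaussian vectors by Jensen's inequality is folklore. The appendix follows the standard net method [11, Chapter 4]. What this paper adds is the reduction of the theorems of [1] to these computations.

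### 2.2 Technical background

**Definition 2.1.** Let $\nu>0$. A random variable $Z\ge0$ has *at most $\nu$ degrees of freedom* if

$$\mathbb E e^{\lambda Z^2/2}\le(1-\lambda)^{-\nu/2}\qquad\text{for all }0\le\lambda<1.$$

Equality holds when $Z^2\sim\chi^2_\nu$.

**Lemma 2.2.**

(a) If $z$ is $1$-sub-Gaussian and $A\neq0$ is a fixed matrix with $\|A\|\le1$, then $\|Az\|$ has at most $\|A\|_F^2$ degrees of freedom.

(b) If $Z$ has at most $\nu$ degrees of freedom and $t\ge0$, then $\Pr[Z\ge\sqrt\nu+t]\le e^{-t^2/2}$.

(c) If moreover $\nu\ge1$, then $\Pr[Z^2\ge\nu+t\sqrt\nu\,]\le5e^{-0.48t}$.

*Proof.* (a) Let $g$ be a Gaussian vector independent of $z$, and let $\mu_i\in[0,1]$ be the eigenvalues of $AA^\top$. Then

$$\mathbb E e^{\lambda\|Az\|^2/2}=\mathbb E e^{\sqrt\lambda\langle g,Az\rangle}\le\mathbb E e^{\lambda\|A^\top g\|^2/2}=\prod_i(1-\lambda\mu_i)^{-1/2}.$$

Now use Bernoulli's inequality $1-\lambda\mu_i\ge(1-\lambda)^{\mu_i}$ and $\sum_i\mu_i=\|A\|_F^2$.

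(b) Apply Markov's inequality to $e^{\lambda Z^2/2}$ with $\lambda=t/(\sqrt\nu+t)$. The probability is at most

$$(1+t/\sqrt\nu)^{\nu/2}\,e^{-t(\sqrt\nu+t)/2}\le e^{-t^2/2}.$$

(c) Take instead $\lambda=\theta/\sqrt\nu$ with $\theta=0.96$. Since $\nu\lambda^j\le\theta^j$ for $j\ge2$, the probability is at most

$$e^{-\theta t/2}\,e^{-\lambda\nu/2}(1-\lambda)^{-\nu/2}=e^{-\theta t/2}\exp\Big(\sum_{j\ge2}\frac{\nu\lambda^j}{2j}\Big)\le\frac{e^{-\theta t/2}}{\sqrt{1-\theta}}=5e^{-0.48t}.\qquad\square$$

## 3 Initialization analysis

### 3.1 Analysis for $r$-local permutation

Let $P^*$ be $r$-local with $s<d$ blocks. Let $Q=I-\widetilde B^\dagger\widetilde B$ be the orthogonal projection onto the kernel of $\widetilde B$, and let $q=d-\operatorname{rank}\widetilde B$ be its rank. Since $\widetilde Y=\widetilde BX^*$,

$$X^*-\widehat X_r=QX^*.$$

In the first result, the signal is fixed and the projection is random.

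**Theorem 3.1.** Let $X^*\ne0$ be fixed and let $B$ be Gaussian. For every $m$ and every $t\ge0$,

$$\Pr\left[\frac{\|X^*-\widehat X_r\|_F}{\|X^*\|_F}\ge(1+t)\sqrt{\frac{d-s}{d}}\right]\le e^{-(d-s)t^2/2}.$$

*Proof.* The rows of $\widetilde B$ are independent with laws $\mathcal N(0,r_iI)$. Hence $q=d-s$ almost surely. By rotation invariance, $\|Qx\|^2$ has the law of $\beta=\|Qe_1\|^2$ for every fixed unit vector $x$. Normalize $\|X^*\|_F=1$. Then $\|QX^*\|_F^2$ is a convex combination of variables with this law, weighted by the squared column norms of $X^*$. For a Gaussian $g\in\mathbb R^d$ independent of $Q$, and $0\le\lambda<1$,

$$\mathbb E e^{\lambda d\|QX^*\|_F^2/2}\le\mathbb E e^{\lambda d\beta/2}\le\mathbb E e^{\lambda\|g\|^2\beta/2}=\mathbb E e^{\lambda\|Qg\|^2/2}=(1-\lambda)^{-q/2}.$$

The two inequalities are Jensen's, first over the columns and then over $g$, using $\mathbb E\|g\|^2=d$. The two equalities follow by conditioning on $g$ and on $Q$, respectively. So $\sqrt d\,\|QX^*\|_F$ has at most $q$ degrees of freedom. Apply Lemma 2.2(b) with $t\sqrt q$ in place of $t$. $\square$

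**Remark:** The bound in [1, Theorem 4.1] is $2e^{-c(d-s)t^2}$ for an unspecified absolute constant $c$. It assumes $\log m\le ct^2(d-s)$.

In the second result, the projection is fixed and the signal is random.

**Theorem 3.2.** Let $B$ be fixed, and let the columns $x_j^*$ of $X^*$ be independent and $K$-sub-Gaussian. Write $\hat x_j$ for the columns of $\widehat X_r$. For every $t\ge0$,

$$\Pr\Big[\sum_{j=1}^m\|x_j^*-\hat x_j\|\ge mK\sqrt q+t\Big]\le\exp\Big(-\frac{t^2}{2mK^2}\Big).$$

*Proof.* By independence of the columns, $z=\operatorname{vec}(X^*)/K$ is $1$-sub-Gaussian. The matrix $I_m\otimes Q$ is an orthogonal projection of rank $mq$. By Lemma 2.2(a),

$$Z=\|(I_m\otimes Q)z\|=\|QX^*\|_F/K$$

has at most $mq$ degrees of freedom. The Cauchy–Schwarz inequality gives $\sum_j\|Qx_j^*\|\le K\sqrt m\,Z$. The event in the theorem therefore implies $Z\ge\sqrt{mq}+t/(K\sqrt m)$. Apply Lemma 2.2(b). $\square$

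**Remark:** When $\widetilde B$ has rank $s$, we have $q=d-s\ge1$. Theorem 3.2 then implies [1, Theorem 4.2], whose threshold and probability bound are

$$mK\big(q+\tfrac52\sqrt q+2\big)^{1/2}+t\qquad\text{and}\qquad 2\exp\Big(-\frac{ct^2}{mK^2\sqrt q}\Big),$$

with $c=1/2$ for the absolute constant.

The proof in [1] uses the rank condition, although the statement omits it. The condition cannot be dropped. If $B=0$, $m=1$, $s=d-1$ and $x^*$ is Gaussian, then the error $\|x^*\|$ is of order $\sqrt d$, while the bound stated there does not depend on $d$. Theorem 3.2 covers every rank.

### 3.2 Analysis for $k$-sparse permutation

We now take $B$ to be Gaussian and tall. In [1, Definition 4.4], this means that $d/n$ is below a sufficiently small constant, and it comes with a constant $c$ that bounds the least singular value. We fix the first constant and allow every valid choice of the second.

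**Definition 3.3.** A Gaussian matrix $B\in\mathbb R^{n\times d}$ is *tall* if $n\ge500d$. A number $c>0$ is *admissible* if

$$\Pr[\sigma_{\min}(B)\le c\sqrt n\,]\le e^{-cn}.$$

The inner inequality is reversed by a misprint in [1, Definition 4.4]. We follow the form used in [1, Appendix B].

**Lemma 3.4.** If $B$ is tall, then $\Pr[\sigma_{\min}(B)\le0.52\sqrt n\,]\le2e^{-0.26n}$. In particular, $c=1/4$ is admissible.

The proof is in Appendix A.

**Theorem 3.5.** Let $P^*$ be $k$-sparse with $k\ge1$, and let $X^*\ne0$ be fixed. Let $B$ be tall, let $c$ be admissible, and put $C=4(1+\sqrt3)$. For every $m$ and every $0\le\epsilon\le Ccn/\sqrt k$,

$$\Pr\left[\frac{\|X^*-\widehat X_k\|_F^2}{\|X^*\|_F^2}\ge\Big(\frac2{c^2}+\epsilon\Big)\frac kn\right]\le7\exp\Big(-\frac{\epsilon\sqrt k}{2C}\Big).$$

*Proof.* Normalize $\|X^*\|_F=1$ and put $V=(P^*-I)BX^*$. Almost surely $B^\dagger B=I$, so

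$$\|X^*-\widehat X_k\|_F=\|B^\dagger V\|_F\le\|V\|_F/\sigma_{\min}(B).\tag{1}$$

We have $\tfrac12\operatorname{vec}(V)=A\operatorname{vec}(B)$, where $A=\tfrac12X^{*\top}\otimes(P^*-I)$. Since $\|P^*-I\|\le2$ and $\|P^*-I\|_F^2=2k$,

$$\|A\|\le1,\qquad\|A\|_F^2=k/2.$$

No permutation moves exactly one index, so $k/2\ge1$. For any $\eta\ge0$, Lemma 2.2(a) and (c) with $t=\eta\sqrt{k/8}$ give

$$\Pr\big[\|V\|_F^2\ge(2+\eta)k\big]\le5\exp\big(-0.48\,\eta\sqrt{k/8}\,\big).\tag{2}$$

It remains to match the constants. Put $u=\epsilon\sqrt k/(2C)$, so that $u\le cn/2$, and put $a=\max(c,0.52)$. By admissibility if $c\ge0.52$, and by Lemma 3.4 otherwise,

$$\Pr[\sigma_{\min}(B)\le a\sqrt n\,]\le2e^{-cn/2}\le2e^{-u}.$$

If $\sigma_{\min}(B)>a\sqrt n$ and the event in the theorem occurs, then (1) gives

$$\|V\|_F^2\ge a^2(2/c^2+\epsilon)k\ge(2+0.27\epsilon)k.$$

By (2), this has probability at most $5e^{-u}$, because $0.48\cdot0.27/\sqrt8>0.0458>1/(2C)$. Adding the two probabilities completes the proof. $\square$

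**Remark:** The statement in [1, Theorem 4.5] has the factor $8$ in place of $7$, and it also requires $\epsilon\ge2C\log(m)/\sqrt k$.

Lemma 3.4 is needed only to keep a factor $c^{-2}$ off $\epsilon$. That factor is dropped without comment in [1, Appendix B]. Without the lemma, (1) and (2) already show that for every $n\ge d$, every admissible $c$ and every $\epsilon\ge0$,

$$\Pr\left[\frac{\|X^*-\widehat X_k\|_F^2}{\|X^*\|_F^2}\ge\frac{2+\epsilon}{c^2}\cdot\frac kn\right]\le5e^{-\epsilon\sqrt k/6}+e^{-cn}.$$

## 4 Conclusion

The three initialization bounds of [1] follow from one $\chi^2$ comparison, with $d-s$, $m(d-s)$ and $k/2$ degrees of freedom, respectively. Making the comparison for the whole matrix shortens the proofs and removes all conditions on $m$. As in [1], the results concern noiseless measurements and the starting point only. They do not address convergence of the later iterates.

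## Appendix A: Proof of Lemma 3.4

For a fixed unit vector $x$, the vector $Bx\in\mathbb R^n$ is Gaussian. Lemma 2.2(b) gives $\Pr[\|Bx\|\ge2\sqrt n\,]\le e^{-n/2}$.

For the lower tail, let $b=0.53$. The variable $\exp(-(b^{-2}-1)\|Bx\|^2/2)$ has mean $b^n$, so Markov's inequality gives

$$\Pr[\|Bx\|\le b\sqrt n\,]\le\big(b\,e^{(1-b^2)/2}\big)^n\le e^{-0.275n}.$$

Let $\delta=1/250$, and let $N$ be a maximal $\delta$-separated subset of the unit sphere in $\mathbb R^d$. Every unit vector is within $\delta$ of $N$. The open balls of radius $\delta/2$ around the points of $N$ are disjoint and lie in a ball of radius $1+\delta/2$. Comparing volumes,

$$|N|\le501^d\le e^{7d}\le e^{0.014n}.$$

By a union bound, outside an event of probability at most $2e^{-0.26n}$, we have $b\sqrt n<\|Bx\|<2\sqrt n$ for every $x\in N$. In that case $\|B\|\le2\sqrt n+\delta\|B\|$, so $\delta\|B\|\le2\sqrt n/249$. Therefore

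$$\sigma_{\min}(B)\ge b\sqrt n-\delta\|B\|>0.52\sqrt n.$$

Finally, $n\ge500$ gives $2e^{-0.26n}\le e^{-n/4}$, so $c=1/4$ is admissible. $\square$
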